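# How Many Snapshots Does a Stream Need? Competitive Matrix Tracking in the Rank Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent, sliding window and distributed matrix sketches share one mechanism: when the unreported part of the covariance grows large in some direction, that direction is stored or sent as a *snapshot*. The number of snapshots is known to be optimal for the hardest stream. This says nothing about the stream at hand, which may need far fewer.

We compare snapshot rules with the cheapest sequence of low-rank updates chosen in hindsight for the same stream. For a growing covariance matrix, the standard rule uses at most $2\cdot\mathrm{OPT}+d$ snapshots. No online algorithm, even a randomized one, improves the factor 2 in any dimension $d\ge2$. If the online error may be larger by a factor $1+\delta$, the additive term disappears and the optimal ratio is $\Theta(1/\delta)$. For arbitrary matrix sequences, including sliding windows, every error factor $c>1$ admits a ratio independent of the dimension, and the optimal ratio for $c\ge2$ is $1+\Theta(1/c^2)$. A constant ratio also holds for the inexact subspaces used by AeroSketch. As an application, we obtain small-memory sketches whose snapshot count on every stream is within a constant factor of the optimum, with a constant factor more error.

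## 1 Introduction

A system that monitors a stream of vectors often has to preserve their covariance for later queries, or report it to a remote coordinator. In both cases it emits snapshots, each a $d$-dimensional vector describing a rank-one change of the reported matrix. The distributed protocol P2 [7], the persistent sketch PFD [10] and the sliding window sketch DS-FD [16] all work this way. Yin et al. [17] recently accelerated them with AeroSketch, whose snapshots may use approximate singular vectors.

The snapshot count determines the storage or communication of these methods. Existing analyses bound it by dividing the mass of the stream by the threshold, and matching lower bounds exhibit one expensive stream. Many streams are cheaper than that. The spectrum may be flat, a few heavy rows may carry the mass, or expiring rows may resemble the arriving ones. This leads us to ask: *Can an online algorithm use, on every stream, nearly as few snapshots as an algorithm that knows the whole stream in advance?*

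For scalars, each online message can be charged to an offline message in the same time interval. For matrices this argument loses a factor $d$, since the two algorithms update different directions at different times. Moreover, a snapshot in a slightly wrong direction can raise the rank of the difference between the two reports, creating errors that must be paid for later. We show that this effect is real, and that a little extra tolerance makes its cost independent of $d$.

**Table 1.** Competitive ratios. The slack is the online error tolerance divided by the offline one. Lower bounds hold for randomized algorithms in sufficiently large dimension. Section 2.1 discusses the scalar column.

| Sequences | Slack | Scalars | Upper bound (Theorems 1, 3) | Lower bound (Theorems 2, 4) |
|---|---|---|---|---|
| Growing | $1$ | $1$ | $2$, additive term $d$ | $2$, additive term $\Omega(d)$ |
| Growing, no additive term | $1+\delta$ | $1$ | $1+1/\delta$ | $\Omega(1/\delta)$ |
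| Arbitrary | $c\ge2$ | $1$ | $1+O(1/c^2)$ | $1+\Omega(1/c^2)$ |
| Arbitrary | $1+\delta$, $\delta$ small | $O(\log\frac1\delta)$ | $O(1/\delta^2)$ | $\Omega(\frac1\delta\log\frac1\delta)$ |

Our contributions are as follows.

- **Tight bounds for growing streams.** The rule already used in [7, 16] attains the optimal ratio, which is exactly 2. It also attains the optimal trade-off between slack and ratio when no additive term is allowed, up to a constant factor.
- **Dimension-free bounds for all sequences.** Eigenvalue thresholding is constant-competitive for every fixed slack above 1. The best bound we know to follow from earlier arguments is $d$, at slack 2. Only the last row of Table 1 has a gap beyond constants.
- **Instance-optimal sketches.** The analysis extends to AeroSketch's snapshots. It also turns low-rank sketches for prefixes or windows into competitive trackers with small memory.

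## 2 Preliminaries and Related Work

Matrices are real, symmetric and $d\times d$ unless stated otherwise, and vectors are columns. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Problem Definition: Tracking with Few Snapshots

The input is a sequence $G_0=0,G_1,\dots,G_T$. A *schedule* is a sequence $X_0=0,X_1,\dots,X_T$, and its cost is
$$\sum_{t=1}^T\operatorname{rank}(X_t-X_{t-1}).$$
This is the number of snapshots $\pm vv^\top$ needed to describe it. The vectors $v$ are unrestricted.

**Problem 1 (Growing covariance).** The input is $G_t=A_t^\top A_t=\sum_{i\le t}a_ia_i^\top$. A schedule has tolerance $\theta$ if $0\preceq G_t-X_t\preceq\theta I$ for all $t$. Let $\mathrm{OPT}^+_\theta$ be the least cost of such a schedule.

**Problem 2 (Arbitrary sequences).** The $G_t$ are arbitrary. A schedule has tolerance $\theta$ if $\|G_t-X_t\|\le\theta$ for all $t$. Let $\mathrm{OPT}_\theta$ be the least cost of such a schedule.

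An online algorithm chooses $X_t$ knowing only $G_1,\dots,G_t$. It has *slack* $c\ge1$ if its schedule always has tolerance $c\theta$. We denote its cost by $\mathrm{ALG}$.

The algorithm is *$\rho$-competitive* if, on every input, $\mathbb E[\mathrm{ALG}]$ is at most $\rho$ times the optimum for tolerance $\theta$, plus a constant that may depend on $d$ and $c$. This is resource augmentation in the sense of Sleator and Tarjan [11].

**Remark.** The closest earlier model is the online tracking of Yi and Zhang [15], extended to networks by Tang, Li and Tao [12]. There one message replaces the entire tracked value at unit cost. Their halving method gives ratio $O(\log(1/\delta))$ for scalars, and their ratios for vectors are polynomial in the dimension.

The other scalar entries of Table 1 are elementary. For example, with slack 2, set $X_t=G_t$ whenever $\|G_t-X_{t-1}\|>2\theta$. The offline schedule must change between consecutive resets. This gives ratio 1 for scalars, but only $d$ for matrices, since a reset can have full rank.

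**Remark.** Jiang et al. [9] zero out large eigenvalues of a residual to obtain low-rank updates in semidefinite programming. They use a spectral potential and bound the ranks through the Frobenius movement of the input. Woodruff and Zhou [14] bound the worst-case total change of a low-rank approximation. Neither bound is relative to an offline optimum. Such comparisons have been studied for $\ell_1$ movement under packing and covering constraints [3]. We know of none for rank cost.

### 2.2 Trace Functions

For continuous $f$, write $\operatorname{tr}f(Y)=\sum_if(\lambda_i(Y))$. We use three standard properties; see [2].

**Fact 1.**

1. Suppose $f$ takes values in $[0,K]$ and is either monotone or a nondecreasing function of $|x|$. Then $|\operatorname{tr}f(Y)-\operatorname{tr}f(Y')|\le K\operatorname{rank}(Y-Y')$.
2. If $f$ is nondecreasing and $Y\preceq Y'$, then $\operatorname{tr}f(Y)\le\operatorname{tr}f(Y')$.
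3. If $f$ is convex, so is $Y\mapsto\operatorname{tr}f(Y)$.

For (1), write $\operatorname{tr}f(Y)=\int_0^K\#\{i:f(\lambda_i(Y))>\tau\}\,d\tau$. The integrand counts eigenvalues in a half-line, or singular values above a level. By Weyl's inequalities, a perturbation changes either count by at most its rank.

## 3 Threshold Rules and Their Competitive Ratios

### 3.1 Description of the Rules

#### 3.1.1 High-level idea

The usual analysis follows the residual $G_t-X_t$, whose trace grows with every row. We instead follow the difference between an offline report and the online report. Arrivals do not change this difference.

The rank of the difference is a poor potential, because a useful snapshot can increase it. We use a bounded continuous function of its eigenvalues. Boundedness limits the effect of an offline snapshot, however large that snapshot is. Continuity gives partial credit to an online snapshot in a slightly wrong direction.

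The quadratic version of this potential is classical for relaxation methods [1] and for tracking a moving predictor [8]. The work here is to charge its changes to ranks on both sides.

#### 3.1.2 Update rules

Each rule forms $\widetilde E=G_t-X_{t-1}$, chooses a new residual $E$, and sets $X_t=G_t-E$.

- **Dump.** Replace each eigenvalue $\lambda$ of $\widetilde E$ with $|\lambda|>c\theta$ by $0$.
- **Clip.** Replace each such eigenvalue by $\theta\operatorname{sgn}\lambda$.
- **Project.** Choose an orthogonal projector $P=ZZ^\top$ and set $E=(I-P)\widetilde E(I-P)$.

On growing streams, Dump is the rule of P2 [7], and of DS-FD [16] without its shrinking step. Project is the rule of AeroSketch [17], which records the update as the pair $(Z,Z^\top\widetilde E)$. Its cost is at most $2\operatorname{rank}P$.

### 3.2 Analysis

We begin with growing streams.

**Theorem 1.** *For $c\ge1$, Dump solves Problem 1 with slack $c$, and*
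$$\mathrm{ALG}\le\Big(1+\frac1c\Big)\mathrm{OPT}^+_\theta+\frac dc .$$
*For $c>1$ it also satisfies*
$$\mathrm{ALG}\le\frac{c}{c-1}\,\mathrm{OPT}^+_\theta\qquad\text{and}\qquad\mathrm{ALG}\le\frac{c+1}{c-1}\,\mathrm{OPT}_\theta .$$

The next theorem shows that the factor 2, the growth rate $1/\delta$, and an additive term linear in $d$ are all necessary.

**Theorem 2.** *Consider a randomized online algorithm for Problem 1 with slack $1+\delta$, where $0\le\delta\le1$.*

*(a) If $d\ge2$, its competitive ratio is at least $2-O(\delta^{1/4})$. In particular, the ratio is at least $2$ when $\delta=0$.*

*(b) If the integer $n\ge1$ satisfies $2n^2\le d$ and $8\delta n<1$, then some stream has $\mathrm{OPT}^+_\theta\le1$ and $\mathbb E[\mathrm{ALG}]\ge n/3$.*

*(c) If $\delta=0$, then some stream has $\mathrm{OPT}^+_\theta\le1$ and $\mathbb E[\mathrm{ALG}]\ge d/3$.*

Without monotonicity, a snapshot may later have to be undone. The ratio nevertheless stays independent of the dimension.

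**Theorem 3.** *For Problem 2, Clip and Dump have slack $c$ and satisfy*
$$\text{Clip:}\quad\mathrm{ALG}\le\Big(2+\frac{6(c+1)^2}{(c-1)^2}\Big)\mathrm{OPT}_\theta\qquad(c>1),$$
$$\text{Dump:}\quad\mathrm{ALG}\le\frac{(c-1)^2}{(c-1)^2-8}\,\mathrm{OPT}_\theta\qquad(c>1+\sqrt8).$$

Let $\rho(c)$ be the better applicable bound. Using Clip for $c<5$ and Dump otherwise gives $\rho(c)\le1+232/(c-1)^2$ and $\rho(5)=2$.

**Theorem 4.** *Consider a randomized online algorithm for Problem 2 with slack $c$.*

*(a) If $d\ge34c^2$, its competitive ratio is at least $1+1/(66c^2)$.*

*(b) If $c=1+\delta>1$ and $d>n:=\lfloor\ln(1+1/\delta)/\ln(1+2\delta)\rfloor$, its competitive ratio is at least $n/4$.*

Thus no fixed slack gives ratio 1 in all dimensions. As $\delta\to0$, the matrix ratio is exponentially larger than the scalar one. Theorems 2, 3 and 4 are proved in Appendices A, B and C.

#### 3.2.1 Notation for one step

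All upper bounds use the following notation. Scale so that $\theta=1$ and fix an offline schedule $X^*$. At step $t$, put
$$H=G_t-X^*_t,\qquad L=X^*_t-X^*_{t-1},\qquad r=\operatorname{rank}L .$$
Let the offline schedule move first. The difference between the two reports takes the successive values
$$M=X^*_{t-1}-X_{t-1},\qquad\widetilde M=M+L=\widetilde E-H,\qquad M'=E-H.\tag{1}$$
Let $P$ be the projector onto the directions the rule acts on, and set $p=\operatorname{rank}P$ and $Q=I-P$.

#### 3.2.2 Proof of Theorem 1

Increments are positive semidefinite, so by induction $\widetilde E\succeq0$ and $0\preceq E\preceq cI$. This proves the claim about slack.

Assume $-aI\preceq H\preceq I$, where $a=0$ for $\mathrm{OPT}^+$ and $a=1$ for $\mathrm{OPT}$. Fix $s\in\{0,1\}$ and let $K=c+a+s$. Define
$$f(x)=\min\{(x+s)_+,K\},\qquad g(x)=\min\{(-x-s)_+,1-s\},\qquad\Phi=\operatorname{tr}f .$$
On $[-1,c+a]$ we have $f(x)=x+s+g(x)$.

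**(Offline move)** By Fact 1(1), $\Phi(\widetilde M)\le\Phi(M)+Kr$.

**(Online move)** Let $Y=M'+cP$. Every dumped eigenvalue exceeds $c$, so $\widetilde M\succeq Y$, and Fact 1(2) gives $\Phi(\widetilde M)\ge\Phi(Y)$.

Since $E$ vanishes on the range of $P$, we have $0\preceq E\preceq E+cP\preceq cI$. Hence both $M'$ and $Y$ have their spectra in $[-1,c+a]$. Applying Fact 1(1) to $g$,
$$\Phi(Y)-\Phi(M')=cp+\operatorname{tr}g(Y)-\operatorname{tr}g(M')\ge(c-1+s)\,p .$$

**(Summation)** The potential starts at $sd$ and is nonnegative. Therefore
$$(c-1+s)\,\mathrm{ALG}\le(c+a+s)\operatorname{cost}(X^*)+sd .$$
The three bounds are the cases $(a,s)=(0,1)$, $(0,0)$ and $(1,0)$. ∎

**Remark (growing tolerance).** The bounds without an additive term in Theorems 1, 3 and 5 remain valid for positive nondecreasing tolerances $\theta_t$. Analyze step $t$ in units of $\theta_t$. The change of units multiplies $M$ by some $\kappa\in(0,1]$. Each function used for those bounds satisfies $f(\kappa x)\le f(x)$, so the potential does not increase. This covers the usual choice $\theta_t=\varepsilon\|A_t\|_F^2$.

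## 4 Applying the Analysis to Matrix Sketches

### 4.1 Inexact Subspaces and AeroSketch

The subspace in Project need not be close to an eigenspace. It is enough that the residual is large on the subspace and small after its removal.

**Theorem 5.** *Let $\alpha>1+\sqrt2$. Suppose that at every step Project chooses $P$ so that $\|\widetilde Ez\|\ge\alpha\theta\|z\|$ for all $z$ in the range of $P$, and $\|E\|\le\beta\theta$. Then*
$$\sum_t\operatorname{rank}P_t\le\frac{(\alpha-1)^2+(\beta+1)^2}{(\alpha-1)^2-2}\,\mathrm{OPT}_\theta .$$

The persistent version of AeroSketch keeps its residual in a Frequent Directions sketch [6] with parameter $\ell$. It projects out Ritz vectors whose Ritz values are at least $\varepsilon\|A_t\|_F^2$.

**Corollary 6.** *Run persistent AeroSketch with $\ell=\lceil8/\varepsilon\rceil$. Consider any run in which its residual covariance has norm at most $4\varepsilon\|A_t\|_F^2$ after every step $t$. The total number of dumped directions is at most $43$ times the cost of any schedule with $\|A_t^\top A_t-X_t^*\|\le\varepsilon\|A_t\|_F^2/8$ for all $t$.*

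The residual bound is the per-step event on which the error analysis of [17] rests. Both statements are proved in Appendix D.

### 4.2 Persistent and Sliding Window Sketches

Tracking $A_t^\top A_t$ spends snapshots on growth even when the shape of the covariance is stable. Following the idea of growth prediction in [4], we separate scale from shape. Let $A_W$ be either the current prefix or the last $N$ rows, with squared row norms in $[1,R]$. Set
$$\Sigma_t=A_W^\top A_W/\|A_W\|_F^2,\qquad\Sigma_0=0 .$$
The scale $\|A_W\|_F^2$ is recorded separately, using one number and a timestamp whenever it changes by a factor $1\pm\varepsilon$. Below, $\mathrm{OPT}_\varepsilon$ refers to Problem 2 for the sequence $\Sigma_t$.

**Theorem 7.** *Suppose a streaming algorithm supplies, in factored form, matrices $\widehat\Sigma_t$ of rank at most $\ell$ with $\|\widehat\Sigma_t-\Sigma_t\|\le\xi$. For every $c>1$ there is a deterministic tracker that uses $O(d\ell)$ additional words, emits at most $2\rho(c)\,\mathrm{OPT}_\varepsilon$ snapshots, and guarantees*
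$$\|\Sigma_t-X_t\|\le2c(\varepsilon+\xi)+\xi\qquad\text{for all }t.$$
*Each $X_t$ is the sum of at most $2\ell$ consecutive snapshots.*

The proof is in Appendix E. Taking $c=5$ and $\xi=\varepsilon$ gives $4\,\mathrm{OPT}_\varepsilon$ snapshots with error $21\varepsilon$. Taking $c=1+\delta$ and $\xi=\delta\varepsilon$ for small $\delta$ gives error $(2+O(\delta))\varepsilon$.

For prefixes, Frequent Directions supplies $\widehat\Sigma_t$ with $\ell=O(1/\xi)$ in $O(d/\xi)$ words [6]. For windows, DS-FD does so in $O((d/\xi)\log(2R))$ words [16], together with an exponential histogram for the scale [5]. Thus the history of $\Sigma_t$ occupies $O(d\cdot\mathrm{OPT}_\varepsilon)$ words, and reconstructing any one report uses $O(1/\varepsilon)$ snapshots.

**Example.** Let the rows be independent unit vectors with a common second-moment matrix $\Sigma$. Let $n_0=\Theta(\varepsilon^{-2}\log(dT))$, and for windows assume $N\ge n_0$. By the matrix Hoeffding inequality [13], with probability at least $0.99$ all $\Sigma_t$ with $n_0\le t\le T$ lie within $\varepsilon/2$ of $\Sigma$.

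Until time $n_0$, step $t$ has nuclear norm at most $2/t$. Each snapshot of Dump with threshold $\varepsilon$ removes more than $\varepsilon$ of nuclear norm from the residual. At time $n_0$, an offline schedule can switch permanently to the part of $\Sigma$ with eigenvalues above $\varepsilon/2$. Hence $\mathrm{OPT}_\varepsilon=O(\varepsilon^{-1}\log n_0)$.

Our snapshot count therefore grows at most like $\log\log T$ on such streams. The worst-case guarantees grow like $\log T$ for prefixes and at least like $T/N$ for windows.

### 4.3 Distributed Streams and Matrix Products

With $m$ sites, each site can run Theorem 7 and report its scale. The coordinator adds the rescaled reports and obtains error $O(\varepsilon)\|A_W\|_F^2$. The vector messages total $O(d\sum_j\mathrm{OPT}^{(j)}_\varepsilon)$ words. This compares each site $j$ with its own optimum. It is not a comparison with protocols that move error budget between sites.

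Theorem 3 also holds for rectangular matrices, such as the product of two streams, with singular values in place of eigenvalues. Apply it to the dilation $\left(\begin{smallmatrix}0&G_t\\G_t^\top&0\end{smallmatrix}\right)$. Both rules apply an odd function to the eigenvalues, so they preserve this form. Dilation doubles both costs.

## 5 Conclusion and Future Work

Threshold snapshots are close to optimal on each individual stream. For growing covariances, the price of not knowing the future is exactly a factor 2, up to an additive $d$. For arbitrary sequences, it is independent of the dimension under any fixed slack above 1.

We did not determine the ratio for arbitrary sequences as $\delta\to0$. It lies between $\Omega(\delta^{-1}\log(1/\delta))$ and $O(\delta^{-2})$. We also did not optimize running time: the tracker of Theorem 7 factors a matrix of rank $O(\ell)$ at each step. Combining its guarantee with the update time of AeroSketch remains open.

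## Appendix A. Proof of Theorem 2

In all lower bounds we take $\theta=1$, fix the algorithm's random choices, and draw the input from a fixed distribution. If a construction uses fewer than $d$ coordinates, we pad it with zeros and restrict the online schedule to the coordinates in use. Restriction preserves tolerance and does not increase cost.

### A.1 Part (a)

Work in $\mathbb R^2$. Fix an integer $K\ge1$ and put $\gamma=1/(5K)$. The stream consists of blocks of $K$ rounds. Before round $j\in\{0,\dots,K-1\}$ of a block, the offline residual has the form
$$\mu uu^\top+\nu ww^\top,\qquad0\le\mu\le1,\quad0\le\nu\le5\gamma j,$$
for an orthonormal basis $u,w$. The round presents the three rows
$$\sqrt\gamma\,w,\qquad\sqrt3\,u,\qquad y=u\cos\varphi+w\sin\varphi,$$
where $\varphi$ is drawn independently and uniformly from $[0,\sqrt\gamma]$.

**(Offline cost)** The first row needs no update, since $\nu+\gamma\le1$. The second row raises the residual to $Y=(\mu+3)uu^\top+(\nu+\gamma)ww^\top$. Knowing $y$, the offline schedule now emits $Yyy^\top Y/(y^\top Yy)$.

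What remains is positive semidefinite, is at most $Y$, and annihilates $y$. It therefore equals $\nu'w'w'^\top$ for a unit vector $w'\perp y$, with
$$\nu'\le w'^\top Yw'\le4\sin^2\varphi+\nu+\gamma\le\nu+5\gamma\le1 .$$
The third row restores the stated form in the basis $y,w'$. At the end of the block the schedule clears its residual. A block thus costs at most $K+2$.

**(Online cost)** The residual starts the round positive semidefinite and $3>1+\delta$, so the algorithm must pay during the first two rows. Suppose it pays exactly 1.

The two rows add at least $\gamma I$, and the update has a nonzero kernel. So the residual $E$ after these rows has an eigenvalue at least $\gamma$. As $E\succeq0$, we get $E\succeq\gamma zz^\top$ for a unit vector $z$ that does not depend on $\varphi$.

Avoiding payment on the third row requires $1+y^\top Ey\le1+\delta$, hence $|y^\top z|\le\sqrt{\delta/\gamma}$. The angles with this property have measure at most $\pi\sqrt{\delta/\gamma}$ in any interval of length $\pi$. The probability is therefore at most $\pi\sqrt\delta/\gamma$. Each round has expected cost at least $2-5\pi K\sqrt\delta$.

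Repeating blocks eliminates the additive constant, so the ratio is at least
$$(2-5\pi K\sqrt\delta)\,\frac K{K+2}.$$
Take $K=\lceil\delta^{-1/4}\rceil$ if $\delta>0$, and let $K\to\infty$ if $\delta=0$. ∎

### A.2 Parts (b) and (c)

Split the coordinates into $n$ blocks. Let $V_i$ be the span of the first $i$ blocks and $\Pi_i$ its projector. For a vector $z$ with $\|z\|^2\le1/2$, write $z_{\le i}=\Pi_iz$ and define
$$\Delta_i=\frac12\Big(\Pi_i+\frac{z_{\le i}z_{\le i}^\top}{1-\|z_{\le i}\|^2}\Big).$$
Maximizing a concave quadratic gives
$$2x^\top\Delta_ix=\max_{y\in V_i}\big\{2x^\top y-\|y\|^2+(z^\top y)^2\big\}.$$
The spaces $V_i$ increase, so $0=\Delta_0\preceq\Delta_1\preceq\dots\preceq\Delta_n$.

The stream first builds the covariance $I/2$. Stage $i$ then adds rows with covariance $\Delta_i-\Delta_{i-1}$. These rows depend only on $z_{\le i}$.

**(Offline cost)** After the initial rows, emit $X^*=zz^\top/(2(1-\|z\|^2))$. We have $X^*\preceq I/2$ and $I/2+\Delta_n-X^*=I$. So the residual stays between $0$ and $I$, and $\mathrm{OPT}^+_1\le1$.

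Call a stage *free* if the online algorithm makes no update during it. If stage $i$ is free, the report $X$ held before that stage satisfies
$$y^\top Xy+\delta\|y\|^2\ge\tfrac12(z^\top y)^2\qquad\text{for all }y\in V_i.\tag2$$

**(Part (b))** Use blocks of dimension $2n$. Draw the blocks of $z$ independently and uniformly from the sphere of squared radius $1/(2n)$.

Suppose the algorithm has paid less than $n$ before stage $i$. Then $\operatorname{rank}X<n$, so $\ker X$ contains an $n$-dimensional subspace $W$ of block $i$. By symmetry between $W$ and its complement in the block, the projection of $z$ onto $W$ has squared norm at least $1/(4n)>2\delta$ with probability at least $1/2$. Taking $y$ to be this projection violates (2).

Let $q=\Pr[\mathrm{ALG}\ge n]$. Summing over stages gives $\mathbb E[\mathrm{ALG}]\ge n(1-q)/2$. Also $\mathbb E[\mathrm{ALG}]\ge nq$. The larger of these two bounds is at least $n/3$.

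**(Part (c))** Use $n=d$ blocks of dimension one. Draw the coordinates of $z$ independently and uniformly from $[0,1/\sqrt{2d}]$.

If stage $i$ is free, (2) shows that the leading $i\times i$ submatrix $Y$ of $X$ is positive semidefinite and has $z_{\le i}$ in its range. This range is fixed before $z_i$ is drawn. Unless it contains $e_i$, it meets the line $z_{\le i-1}+\mathbb Re_i$ in at most one point. So almost surely $e_i\in\operatorname{range}Y$ in every free stage. Writing $Y=BB^\top$, deleting the last row of $B$ then lowers its rank by one.

Let $k_i$ be the rank of the leading $i\times i$ submatrix of the report after stage $i$, with $k_0=0$. In a free stage, $k_i=k_{i-1}+1$. In any other stage, $k_i$ is at least $k_{i-1}$ minus the amount paid.

Since $k_d\le\mathrm{ALG}$, at most $2\,\mathrm{ALG}$ stages are free. At most $\mathrm{ALG}$ stages are not free. Hence $d\le3\,\mathrm{ALG}$ almost surely. ∎

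## Appendix B. Proof of Theorem 3

We use the notation of (1), with $\|H\|\le1$. Both rules ensure $\|E\|\le c$.

For a projector $S$, the map $Y\mapsto SYS$ is an orthogonal projection in the Frobenius inner product, and
$$\|Y-SYS\|_F^2\le2\|Y(I-S)\|_F^2\le2\|Y\|^2\operatorname{rank}(I-S).\tag3$$

### B.1 Clip

Put $\delta=c-1$. Split $P=P_++P_-$ according to the signs of the eigenvalues. The online update is $D=D_+-D_-$, where $D_\pm$ is supported on the range of $P_\pm$ and $D_\pm\succeq\delta P_\pm$.

The residual $E$ equals $\pm I$ on these ranges. Since $M'=E-H$,
$$P_+M'P_+\succeq0,\qquad P_-M'P_-\preceq0,\qquad\|M'\|\le c+1.\tag4$$

Let $S$ project onto the orthogonal complement of
$$\operatorname{range}(P_+L)+\operatorname{range}(P_-L)+\operatorname{range}(QL).$$
Then $SL=0$ and $\operatorname{rank}(I-S)\le3r$. Moreover, $S$ commutes with $P_\pm$, and $\operatorname{rank}(SP_\pm)\ge\operatorname{rank}P_\pm-r$.

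The matrix $SD_\pm S$ is supported on the range of $P_\pm$ and dominates $\delta SP_\pm$. Together with (4), this gives
$$\langle SM'S,SDS\rangle=\langle M',SDS\rangle\ge0,\qquad\|SDS\|_F^2\ge\delta^2(p-2r).$$

Now $M=M'+D-L$, so $SMS=SM'S+SDS$. Using (3),
$$\|M\|_F^2\ge\|SM'S\|_F^2+\delta^2(p-2r)\ge\|M'\|_F^2-6(c+1)^2r+\delta^2(p-2r).$$
Sum over all steps, starting from $M=0$. This yields $\delta^2\,\mathrm{ALG}\le(2\delta^2+6(c+1)^2)\,\mathrm{OPT}_1$. ∎

### B.2 Dump

Put $h=c-1$ and $K=h^2/2$. Let $\Phi=\operatorname{tr}f$, where
$$f(x)=\begin{cases}x^2,&|x|\le h/2,\\K-(h-|x|)^2,&h/2\le|x|\le h,\\K,&|x|\ge h.\end{cases}$$
Then $f(x)\le x^2$ and $f'$ is 2-Lipschitz. So both functions $x^2\pm f(x)$ are convex.

For any $Y$, its block diagonal part $Y^\circ=PYP+QYQ$ is the average of $Y$ and its orthogonal conjugate $(P-Q)Y(P-Q)$. Applying Fact 1(3) to $x^2\pm f(x)$ gives
$$|\Phi(Y)-\Phi(Y^\circ)|\le\|Y\|_F^2-\|Y^\circ\|_F^2=2\|QYP\|_F^2.\tag5$$

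The matrices $\widetilde M$ and $M'$ have the same $Q$-block and the same off-diagonal block $-QHP$. All singular values of the $P$-block of $\widetilde M$ are at least $c-1$, so that block contributes $Kp$ to $\Phi(\widetilde M^\circ)$. The $P$-block of $M'$ is $-PHP$ and contributes at most $\|PHP\|_F^2$. Applying (5) to both matrices,
$$\Phi(\widetilde M)-\Phi(M')\ge Kp-\|PHP\|_F^2-4\|QHP\|_F^2\ge Kp-4\|HP\|_F^2\ge(K-4)p .$$

By Fact 1(1), $\Phi(\widetilde M)\le\Phi(M)+Kr$. The potential starts at zero and is nonnegative. Hence $(K-4)\,\mathrm{ALG}\le K\,\mathrm{OPT}_1$. ∎

## Appendix C. Proof of Theorem 4

Both constructions use orthonormal vectors $e_0,\dots,e_n$ and proceed in rounds. Each round draws fresh independent uniform signs $\sigma_1,\dots,\sigma_n$. Repeating rounds eliminates the additive constant.

### C.1 Part (a)

Let $n=\lfloor32c^2\rfloor+1\le33c^2$ and $\Lambda=2c+16nc^2$. A round starts with the input and the offline report both equal to some $B_0$. For $i=1,\dots,n$, present first $B_{i-1}+\Lambda e_ie_i^\top$, and then
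$$B_i=B_{i-1}+\Lambda\Big(e_i+\frac{\sigma_ie_0}{2\Lambda}\Big)\Big(e_i+\frac{\sigma_ie_0}{2\Lambda}\Big)^{\!\top}.$$
These two matrices differ in norm by at most $\frac12+\frac1{4\Lambda}\le1$. The offline schedule reports $B_i$ for both, so it pays $n$ per round.

Let $x_i$ be the $(i,0)$ entry of the online residual after the first presentation for $i$. It does not depend on $\sigma_i$. Call $i$ *good* if $\sigma_i=\operatorname{sgn}x_i$, where $\operatorname{sgn}0=1$. These events are independent and each has probability $1/2$. So with probability at least $1/2$, at least $n/2$ indices are good. We show that the round then costs more than $n$.

Since $\Lambda>2c$, the algorithm pays at every first presentation. If its total is only $n$, it makes one rank-one update $D_j$ at each of them and no other update. Both adjacent residuals have norm at most $c$, so $\|D_j-\Lambda e_je_j^\top\|\le2c$. As $D_j$ has rank one, for $i\ne j$ we get
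$$|D_j(i,0)|=\frac{|D_j(i,j)\,D_j(j,0)|}{D_j(j,j)}\le\frac{4c^2}{\Lambda-2c}=\frac1{4n}.$$

The final residual $E$ therefore has its $(i,0)$ entry within $1/4$ of $x_i+\sigma_i/2$. For good $i$, this entry has magnitude at least $1/4$. Hence $\|Ee_0\|^2\ge n/32>c^2$, a contradiction.

The expected cost per round is thus at least $n+1/2$, and the ratio is at least $1+1/(2n)$. ∎

### C.2 Part (b)

Define nonnegative numbers $r_i$ and $w_i$ by
$$r_i^2=\delta\big((1+2\delta)^{n-i}-1\big),\qquad w_i^2=r_{i-1}^2-r_i^2=2\delta(\delta+r_i^2).$$
Then $r_i^2=\sum_{j>i}w_j^2\le1$, by the choice of $n$. Put
$$U_i=w_i(e_0e_i^\top+e_ie_0^\top),\qquad J_i=(1-r_i^2)\,e_0e_0^\top+e_ie_i^\top\succeq0 .$$
Let $B$ be the offline report before the round. At step $i=1,\dots,n$, present
$$B+\sum_{j\le i}\sigma_jU_j+\sigma_iJ_i .$$

**(Offline cost)** Report $B+\sum_{j\le n}\sigma_jU_j$ throughout the round. This costs at most 2. The residual at step $i$ is $H=\sigma_iJ_i-\sum_{j>i}\sigma_jU_j$.

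The block of $I\pm H$ on the orthogonal complement of $\operatorname{span}(e_0,e_i)$ is the identity. The Schur complement of that block is $J_i\pm\sigma_iJ_i\succeq0$. So $\|H\|\le1$.

**(Online cost)** Given the past, the two possible inputs at step $i$ differ by $2(U_i+J_i)$. On $\operatorname{span}(e_0,e_i)$,
$$\det\big((1+\delta)I-U_i-J_i\big)=\delta(\delta+r_i^2)-w_i^2<0 .$$
Thus $\|U_i+J_i\|>1+\delta$, and no report is within $1+\delta$ of both inputs. Each step forces an update with probability at least $1/2$. The ratio is at least $(n/2)/2=n/4$. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6

### D.1 Theorem 5

The space $\operatorname{range}P\cap\ker L$ has dimension at least $p-r$. For a unit vector $z$ in it, (1) gives $\|Mz\|=\|(\widetilde E-H)z\|\ge\alpha-1$. Therefore
$$\|QMQ\|_F^2\le\|M\|_F^2-\|MP\|_F^2\le\|M\|_F^2-(\alpha-1)^2(p-r).$$

Next, $QM'Q=Q\widetilde MQ=QMQ+QLQ$, and this matrix has norm at most $\beta+1$. Fact 1(1) with $f(x)=\min\{x^2,(\beta+1)^2\}$ gives
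$$\|QM'Q\|_F^2\le\|QMQ\|_F^2+(\beta+1)^2r .$$

Finally, $M'-QM'Q=-(H-QHQ)$, which has squared Frobenius norm at most $2p$ by (3). Combining the three estimates,
$$\|M'\|_F^2\le\|M\|_F^2-\big((\alpha-1)^2-2\big)p+\big((\alpha-1)^2+(\beta+1)^2\big)r .$$
Summing from $M=0$ proves the theorem. ∎

### D.2 Corollary 6

Write $F_t=\|A_t\|_F^2$. A Frequent Directions shrink removes from the residual a matrix $\Gamma_i\succeq0$ with $\operatorname{tr}\Gamma_i\ge\ell\|\Gamma_i\|$ [6]. The residual is positive semidefinite, and projections do not increase its trace. Hence
$$\sum_{i\le t}\|\Gamma_i\|\le F_t/\ell\le\varepsilon F_t/8 .$$

On any fixed run, AeroSketch is Project applied to the sequence $A_t^\top A_t-\sum_{i\le t}\Gamma_i$. The schedule $X^*$ has tolerance $\theta_t=\varepsilon F_t/4$ for this sequence.

The Ritz values ensure $Z^\top\widetilde EZ\succeq4\theta_tI$, so we may take $\alpha=4$. The hypothesis gives $\beta=16$. Theorem 5 with growing tolerance yields the ratio $(9+289)/7<43$. ∎

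## Appendix E. Proof of Theorem 7

The tracker works in phases, using full checkpoints as in [10]. A phase starts at a time $s$ with $X_s=\widehat\Sigma_s$. The first starts at $s=0$ with $\widehat\Sigma_0=0$.

Within a phase, apply the better rule of Theorem 3 to the sequence $\widehat\Sigma_t-\widehat\Sigma_s$, with $\theta=2(\varepsilon+\xi)$. Report $\widehat\Sigma_s$ plus the snapshots of the phase.

The phase ends at the first time $t$ when its snapshot count would exceed $\ell$. At that time, emit $\widehat\Sigma_t$ instead, as at most $\ell$ snapshots marked as a checkpoint. A new phase starts from this checkpoint.

**(Error bound)** We always have $\|\widehat\Sigma_t-X_t\|\le c\theta$. Hence $\|\Sigma_t-X_t\|\le c\theta+\xi$.

**(Space complexity)** Each report consists of one checkpoint and at most $\ell$ later snapshots. The matrix $\widehat\Sigma_t-X_{t-1}$ thus has rank at most $3\ell$. It can be stored and diagonalized in $O(d\ell)$ words.

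**(Snapshot count)** Let $X^*$ attain $\mathrm{OPT}_\varepsilon$. Within a phase, $X^*_t-X^*_s$ is a schedule of tolerance $\theta$ for $\widehat\Sigma_t-\widehat\Sigma_s$. Let $k$ be the cost of $X^*$ during the phase, counting its last step but not time $s$.

If the phase ends with a checkpoint, Theorem 3 gives $\ell<\rho(c)k$. The phase emits at most $2\ell<2\rho(c)k$ snapshots, including that checkpoint. An unfinished last phase emits at most $\rho(c)k$ snapshots. The phases charge disjoint sets of steps, so the total is at most $2\rho(c)\,\mathrm{OPT}_\varepsilon$. ∎
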